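# The spectral boundary of the half-filled TASEP beyond the Markov point: how the spikes melt between U = 1 and U = 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator of the Totally Asymmetric Simple Exclusion Process (TASEP) on a ring of $L$ sites has a spiky spectral boundary. Nakerst, Prosen and Haque placed it at $U=1$ in a family of fermion models with interaction strength $U$, and found $L$ spikes throughout $0\le U\le1$. We ask how much interaction the spikes withstand, and answer this at half filling, for fixed $U>1$ and $L\to\infty$. We prove that the rescaled spectrum has a limit shape. For $1<U<4$, an explicit arc of its boundary carries asymptotically $f(U)L$ spikes, where $f$ decreases from 1 to 0. For $U\ge4$ this arc is empty. The rest of the boundary is present for every $U>1$. At all but countably many of its points, the unscaled spectrum converges locally to a full half-plane, so the spikes have melted. The cause is a splitting of the occupied Bethe roots into two arcs, which produces two incommensurate periods along the edge.

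## I. Introduction

The TASEP is a basic model of driven transport. Particles hop in one direction on a lattice, and a hop onto an occupied site is forbidden. The eigenvalues of its generator are complex, and on a ring of $L$ sites they form a cloud with $L$ spikes.

Nakerst, Prosen and Haque [1] studied these spikes by multiplying the diagonal of the generator by an interaction strength $U$. At $U=0$ the model consists of free fermions, and they computed the spikes exactly. For $0<U\le1$ they traced the spikes numerically to clusters of Bethe roots. They also found spikes for random graphs whose cycle lengths are divisible by $L$, as they are in the many-body graph of the TASEP.

That graph does not depend on $U$. This raises the question of the present paper: does a strong interaction destroy the spikes, and if so, when and how? The range $U>1$ has a direct meaning, since it describes the TASEP biased towards small currents.

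The closest earlier work is by Prolhac [2], who derived the edge of the spectrum and the shape of its peaks at the Markov point. His derivation uses the numerical observation that edge states have consecutive Bethe quantum numbers, and it assumes that the roots lie on a single oval. We borrow his description of eigenstates by occupation profiles. The functions $\mu$ and $\gamma$ below are his edge formulas in different variables. For a bias towards small currents, the leading eigenvalue is classical [3,4]. Trofimova and Xu [5] treated the two leading eigenvalues under assumptions on the choice of roots, and plotted the full spectrum of a small system. We know of no earlier determination of the spectral boundary for $U>1$.

Our analysis is at half filling and has three steps. First, we obtain the limit shape from a variational problem. Second, we classify its minimizers: at the edge, the occupied roots form either one arc or two. Lastly, we show that one arc produces spikes, while two arcs produce a straight edge, apart from countably many exceptions. Melting sets in as soon as $U>1$, and the spiky arc vanishes at $U=4$.

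Sec. II states the results. Sec. III derives the limit shape, and Sec. IV classifies the edge states. Secs. V and VI treat the spiky and the melted parts of the boundary, and Sec. VII concludes. Appendix A derives the Bethe equations, Appendix B proves two inequalities, and Appendix C proves the incommensurability.

## II. Generator matrix and its spectrum

### A. Definitions

We consider $N$ particles on a ring of $L=2N$ sites, and the matrix

$$H_U=\sum_{j=1}^L\sigma^+_{j+1}\sigma^-_j+\frac U4\sum_{j=1}^L\left(\sigma^z_j\sigma^z_{j+1}-1\right).$$

The matrix $H_U/U$ is the TASEP generator with counting field $-\log U$. From now on $U>1$ is fixed. We rescale the spectrum to

$$\Sigma_N=\left\{m=1+\frac{2E}{NU}\;:\;E\in\operatorname{spec}H_U\right\}.$$

The spikes of [1] have size of order 1 in $E$, hence of order $1/N$ in $m$.

For $R>0$ and $0<\phi<2\pi$ put

$$w=Re^{i\phi},\qquad Z=\sqrt{1-w},\qquad T=\operatorname{artanh}Z=\log(1+Z)-\tfrac12\log w,$$

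with $\operatorname{Re}Z>0$. The function $T$ is defined modulo $i\pi$. Brackets $\langle\cdot\rangle$ denote the average over $\phi$.

A *profile* is a pair $(R,s)$, where $s(\phi)\in[-1,1]$ is measurable. We set

$$m(R,s)=\langle sZ\rangle,\qquad g(R,s)=\langle s\operatorname{Re}T\rangle+\tfrac12\log(R/4).\tag{1}$$

Let $K_U$ be the closure of $\{m(R,s):g(R,s)=-\log U\}$.

On the punctured unit disc we also use

$$\mu(v)=\frac2\pi\left(\arcsin v+\frac{\sqrt{1-v^2}}v\right),\qquad \gamma(v)=-\log(2v)+\frac2\pi\int_0^v\frac{\arcsin u}u\,du .\tag{2}$$

We show in Sec. IV that $\mu$ is injective. Define

$$\Gamma_U=\{\mu(v):0<|v|<1,\ \operatorname{Re}\gamma(v)=-\log U\}.$$

### B. Spectrum

**Theorem 1 (limit shape).** As $N\to\infty$, $\Sigma_N\to K_U$ in Hausdorff distance. The interval $(-1,1)$ lies in the interior of $K_U$. At $m=1$ there is a cusp: every other point of $K_U$ close enough to 1 satisfies $\operatorname{Re}m<1$ and

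$$|\operatorname{Im}m|\le5(1-\operatorname{Re}m)\,U^{-2/(1-\operatorname{Re}m)}.\tag{3}$$

Near $\Gamma_U$ we write $m=\mu(v)$ and use the conformal coordinate $\zeta=N(\gamma(v)+\log U)$, defined modulo $2\pi iN$. In this coordinate $\Gamma_U$ lies on the imaginary axis.

**Theorem 2 (surviving spikes).** For $1<U<4$ the set $\Gamma_U$ is an open arc of $\partial K_U$. For $U\ge4$ it is empty. Every compact subarc $J\subset\Gamma_U$ has a neighbourhood $V$ and a constant $C$ such that the following holds for large $N$, with distances measured in $\zeta$.

(a) Every point of $\Sigma_N\cap V$ is within $C/N$ of the row of wedges $i\pi\mathbb Z+\mathcal C$, where $\mathcal C=\{|\operatorname{Im}\zeta|\le-C\operatorname{Re}\zeta\}$.

(b) Every tip $\zeta\in i\pi\mathbb Z$ on $J$ is within $C/N$ of a point of $\Sigma_N$.

As $L\to\infty$ and then $J\uparrow\Gamma_U$, the number of tips on $J$ divided by $L$ tends to

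$$f(U)=\frac2{\pi^2}\int_{\alpha_U}^\pi\operatorname{Re}\arccos e^{i\beta}\,d\beta,\qquad\text{where}\quad \log U=\frac2\pi\int_0^{\alpha_U}\operatorname{arsinh}\sqrt{\sin\beta}\,d\beta .\tag{4}$$

The fraction $f$ decreases strictly, and $f(2)\approx0.69$. Expanding Eq. (4) at the two ends gives

$$1-f(U)\sim\frac{U-1}\pi\quad(U\downarrow1),\qquad f(U)\sim\frac2\pi\left(\frac{3\pi}{16}(4-U)\right)^{2/3}\quad(U\uparrow4).$$

**Theorem 3 (melting).** For every $U>1$ the set $\partial K_U\setminus\Gamma_U$ is uncountable. At all but countably many of its points $m_0$, the set $N(\Sigma_N-m_0)$ converges to a closed half-plane whose boundary passes through 0.

Convergence in Theorem 3 means two things. Every point of the half-plane is a limit of points of $N(\Sigma_N-m_0)$, and every subsequential limit of such points lies in the half-plane.

## III. Limit shape by Bethe ansatz

In this section we pass from Bethe roots to profiles, and reduce the boundary of $K_U$ to a variational problem.

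### A. Bethe equations

The TASEP Bethe equations decouple [6,7]. A *Bethe state* consists of a number $w\ne0$ and $N$ of the $2N$ roots of $(1-Z^2)^N=w^N$, counted with multiplicity, such that

$$\sum_{j=1}^N\operatorname{artanh}Z_j+\frac N2\log\frac w4+N\log U\in\frac{i\pi}2(N+1)+i\pi\mathbb Z.\tag{5}$$

**Lemma 1.** Every point of $\Sigma_N$ equals $\frac1N\sum_jZ_j$ for some Bethe state. Every Bethe state with $|w|\neq1$ gives a point of $\Sigma_N$ in this way.

Completeness of the Bethe ansatz is studied in [8,9]. We need only this weak form, and prove it in Appendix A.

The $2N$ roots are $\pm Z(w_k)$, with $w_k=we^{2\pi ik/N}$. They lie on the Cassini curve $|1-Z^2|=R$, where $R=|w|$. This curve is one oval for $R>1$, a lemniscate for $R=1$, and two ovals for $R<1$.

Let $s_k\in\{0,\pm1\}$ be the occupation of $Z(w_k)$ minus that of $-Z(w_k)$. The eigenvalue and the real part of Eq. (5) become

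$$m=\frac1N\sum_ks_kZ(w_k),\qquad-\log U=\frac1N\sum_ks_k\operatorname{Re}T(w_k)+\tfrac12\log(R/4).\tag{6}$$

### B. Thermodynamic limit

We now prove $\Sigma_N\to K_U$. For $R\le1$ the mean value property gives

$$\langle Z\rangle=1,\qquad\langle\operatorname{Re}T\rangle=\tfrac12\log(4/R).\tag{7}$$

A constant profile with $R\le 1$ therefore has $m=s$ and $g=\frac12(s-1)\log(4/R)$. Letting $R\to0$ shows that $1\in K_U$.

Take a sequence of Bethe states with $N\to\infty$. Their radii are bounded by Eq. (6), because $\operatorname{Re}T\to0$ as $R\to\infty$. If the radii have a positive limit, a weak limit of the $s_k$ is a profile with $g=-\log U$. If they tend to 0, Eq. (6) forces $\frac1N\sum s_k\to1$, so $m\to1$. Hence all limit points of $\Sigma_N$ lie in $K_U$.

Conversely, let $g(R,s)=-\log U$, and assume first that $R\ne1$. Choose signs $s_k=\pm1$ at the angles $\phi_k=2\pi(k-\frac12)/N$ that converge weakly to $s$. Put $w_k=e^{\ell+i\phi_k}$, and continue $Z$ and $T$ analytically in $\ell$ near $\log R$. Up to an imaginary constant, the left side of Eq. (5) divided by $N$ converges locally uniformly to a holomorphic function of $\ell$. The real part of this function vanishes at $\ell=\log R$.

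Its derivative is $\frac12(1-\langle s/Z\rangle)$, which is not identically zero. For $R>1$ it tends to $\frac12$ as $\ell\to+\infty$. For $R<1$ it tends to $\frac12(1-\langle s\rangle)$ as $\ell\to-\infty$, and $\langle s\rangle=1$ would mean $U=1$.

The allowed values in Eq. (5), divided by $N$, have spacing $\pi/N$. Hurwitz's theorem thus gives solutions $\ell_N\to\log R$. Their eigenvalues tend to $m(R,s)$.

If $R=1$, then $U\le4$. For $R'<1$ the constant profiles $\pm1$ have $g=0$ and $g=\log(R'/4)<-\log U$. A convex combination of $s$ with one of them satisfies the constraint at $R'$, and it tends to $s$ as $R'\uparrow1$. This reduces the case $R=1$ to the previous one.

### C. Variational problem

Let $\mathcal Z_R$ be the compact convex set of all values $m(R,s)$ at fixed $R$. Define

$$G_R(m)=\min\{g(R,s):m(R,s)=m\},\qquad G(m)=\inf_RG_R(m).$$

The function $G_R$ is convex on $\mathcal Z_R$. For a multiplier $\kappa=\kappa_1+i\kappa_2$ put $h=T-\kappa Z$ and

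$$\Psi(\kappa,R)=\max_s\left[\operatorname{Re}(\kappa m)-g\right]=\langle|\operatorname{Re}h|\rangle-\tfrac12\log(R/4).\tag{8}$$

The functions $\operatorname{Re}T$, $\operatorname{Re}Z$, $\operatorname{Im}Z$ are analytic in $\phi$ and linearly independent. So the maximizer $s=-\operatorname{sign}\operatorname{Re}h$ is unique. The $R$-derivatives of $Z$ and $T$ are $O(|\sin(\phi/2)|^{-1/2})$, so $m$, $g$ and $\Psi$ are $C^1$ in $R$, also at $R=1$. We call $(\kappa,R)$ and its maximizer *critical* if $\partial_R\Psi=0$.

The function $|\operatorname{Re}h|$ is unchanged under $Z\to-Z$, and it is a subharmonic function of $w\ne0$. Hence $\Psi$ is convex in $\log R$.

Say that $\operatorname{Re}h$ *changes sign at $R$* if it takes both signs on a single oval or lobe. For $R>1$ this is automatic, by oddness. A sign change persists at nearby radii, so $|\operatorname{Re}h|$ is harmonic on no annulus nearby, and $\Psi$ is strictly convex there. This gives:

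$(\ast)$ *If $(\kappa,R)$ is critical and $\operatorname{Re}h$ changes sign at $R$, then $\kappa$ has no other critical radius.*

The same reasoning applies to the support function $\langle|\operatorname{Re}\kappa Z|\rangle$ of $\mathcal Z_R$, whose integrand is subharmonic also at $w=0$. This support function is nondecreasing in $R$, and has positive derivative wherever $\operatorname{Re}\kappa Z$ changes sign. The sets $\mathcal Z_R$ thus grow from $[-1,1]$ to $\mathbb C$.

**Lemma 2.** For $m\notin[-1,1]$ the infimum $G(m)$ is attained, and every minimizer is critical. Moreover $K_U=[-1,1]\cup\{G\le-\log U\}$. The interval $(-1,1)$ is interior to $K_U$, and $G=-\log U$ on $\partial K_U\setminus\{\pm1\}$.

*Proof.* Near a point $m\notin[-1,1]$ the possible radii are bounded below, and $g\to\infty$ as $R\to\infty$. Weak compactness gives attainment and lower semicontinuity.

We use the standard multiplier argument [10]. For $F=(m,g)$, consider the convex set of vectors

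$$F(R,s')-F(R,s)+t\,\partial_RF(R,s)+(0,t'),\qquad |s'|\le1,\ t\in\mathbb R,\ t'\ge0 .$$

Suppose that 0 is interior to it, and choose a simplex of such vectors around 0. Perform the corresponding variations with a small amplitude. Brouwer's theorem then gives a profile with the same $m$ and smaller $g$.

At a minimizer, the set is therefore supported at 0 by a nonzero functional $\operatorname{Re}(\kappa m)-\lambda g$ with $\lambda\ge0$. If $\lambda=0$, the support function of $\mathcal Z_R$ is stationary in $R$. Then $\operatorname{Re}\kappa Z$ does not change sign, and $m=\pm1$. So we may take $\lambda=1$, and the minimizer is critical.

The same argument with $F=m$ shows that the map $(R,s)\mapsto m$ is open wherever $m\ne\pm1$. Hence $G$ is upper semicontinuous there.

For fixed $m$, the attainable values of $g$ form compact intervals that depend upper semicontinuously on $R$, and $R$ ranges over an interval. Their union is connected and unbounded above. Finally, constant profiles give $G=-\infty$ on $[-1,1)$. The remaining claims follow. ∎

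## IV. Bethe roots at the spectral boundary

This section classifies the critical profiles. Sec. IV A constructs those with one arc, and Sec. IV B shows that all others have two. Sec. IV C introduces the rotation number of a two-arc profile.

We use the coordinates $X=R\operatorname{Re}T/\operatorname{Re}Z$ and $Y=\operatorname{Im}Z/\operatorname{Re}Z$, in which

$$\operatorname{Re}h=(X/R+\kappa_2Y-\kappa_1)\operatorname{Re}Z.\tag{9}$$

**Lemma 3.** We have $0<X<1$. For $R<1$, the point $(X,Y)$ traces a regular, simple, closed, strictly convex curve, symmetric under $Y\to-Y$. For $R=1$, it traces the graph of a strictly convex function $X(Y)$ on $(-1,1)$, with $X(\pm1)=1$.

The proof is in Appendix B.

### A. One arc

For $R\ge1$ we parametrize the whole Cassini curve by the circle $|u|=R^{-1/2}$:

$$w=u^{-2},\qquad Z(u)=i\sqrt{1-u^2}/u,\qquad T(u)=i\arccos u .$$

Then $Z(-u)=-Z(u)$ and $T(-u)=i\pi-T(u)$. The upper half circle corresponds to $\operatorname{Re}Z>0$.

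Let $0<|v|\le1$ and $v\ne\pm1$. The *one-arc profile* of $v$ occupies the half circle $u=ve^{it}$, $0<t<\pi$. From Eq. (2), $u\mu'(u)=2iZ(u)/\pi$ and $u\gamma'(u)=2iT(u)/\pi$. Integration gives

$$\frac1\pi\int_0^\pi Z\,dt=\mu(v),\qquad\frac1\pi\int_0^\pi T\,dt=\gamma(v)+\log(2v)+\frac{i\pi}2 .\tag{10}$$

This profile therefore has $m=\mu(v)$ and $g=\operatorname{Re}\gamma(v)$. Its multiplier will be

$$\chi(v)=\frac{\gamma'(v)}{\mu'(v)}=\frac{T(v)}{Z(v)}=\frac{v\arccos v}{\sqrt{1-v^2}} .$$

For $\kappa=\chi(v)$ we have $h(v)=0$ and $h(-v)=i\pi$.

**Lemma 4.** Let $\kappa=\chi(v)$.

(a) If $v=e^{i\alpha}$ with $0<\alpha<\pi$, then $|\kappa_1-1|<\kappa_2$. Away from $u=\pm1$, the function $\operatorname{Re}h(ve^{it})$ has the sign of $-\sin t$.

(b) If $0<|v|<1$, then $\operatorname{Re}h(ve^{it})$ is $-\sin t$ times a positive continuous function of $(v,t)$.

The proof is in Appendix B. The case $-\pi<\alpha<0$ follows by conjugation.

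By Lemma 4, the one-arc profile is the maximizer in Eq. (8). It is also critical. Indeed, with $r=|u|$ and $\kappa$ fixed, the Cauchy–Riemann equations give

$$r\partial_r\Psi=1-\tfrac1\pi\operatorname{Im}[h(-v)-h(v)]=0 .$$

### B. Two arcs

For $R\le1$ let $A=\{\phi:\operatorname{Re}h>0\}$. By Eq. (7), $\Psi=\kappa_1+2\langle1_A\operatorname{Re}h\rangle$. The maximizer is $s=1-2\cdot1_A$, and

$$m=1-2\langle1_AZ\rangle,\qquad g=-2\langle1_A\operatorname{Re}T\rangle,\qquad R\,\partial_R\Psi=\frac1\pi\int_Ad\operatorname{Im}h .\tag{11}$$

If $A$ is empty, then $m=1$. If $A$ is the whole circle, then $R\partial_R\Psi=-1$, so the pair is not critical.

Suppose that $R<1$ and that $\operatorname{Re}h$ changes sign. By Lemma 3 and Eq. (9), $A$ is an arc whose ends $a,b$ are simple zeros. Continue $T$ along $A$. Then $(\kappa,R)$ is critical exactly when

$$h(a)=h(b)=i\nu\quad\text{for some real }\nu.\tag{12}$$

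We call this a *two-arc profile*, since it occupies one arc on each oval.

**Proposition 5.** Every critical profile with $m\ne1$ is a one-arc or a two-arc profile. In the second case $\kappa_2\neq0$.

*Proof.* By conjugation we may assume $\kappa_2\ge0$. If $\kappa=\chi(v)$ with $0<|v|\le1$ and $v\neq\pm1$, then $(\ast)$ shows that the profile is the one-arc profile of $v$. The value $\kappa=0$ has no critical radius, because $\langle\operatorname{Re}T\rangle$ is convex in $\log R$ and tends to 0, so it is nonincreasing.

Let $\Omega$ be the image of the open unit disc under $\chi$. Since $\chi\to\infty$ at $-1$, the boundary of $\Omega$ consists of points $\chi(e^{i\alpha})$. We distinguish three sectors.

*(i) The sector $W=\{|\kappa_2|\le1-\kappa_1\}\setminus\{1\}$.* It is connected and contains $0=\chi(0)$. By Lemma 4(a) it misses $\partial\Omega$. Hence $W\subset\Omega$, and this case is settled.

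*(ii) The sector $\kappa_2\le\kappa_1-1$.* By Eq. (9), $A$ is empty at $R=1$, so $R=1$ is critical. By $(\ast)$, no critical radius has a sign change. Thus $m=1$.

*(iii) The sector $|\kappa_1-1|<\kappa_2$.* At $R=1$, Lemma 3 gives exactly one zero $u$ of $\operatorname{Re}h$ on the open upper half circle. In the direction of increasing $\phi$, the set $A$ runs from $u$ to $1$, and $h(1)=0$. Put $D=\partial_R\Psi(\kappa,1)$. Eq. (11) gives $h(u)=-i\pi D$, that is,

$$\kappa=\chi(u)+i\pi D/Z(u).$$

If $D=0$, then $\kappa=\chi(u)$.

If $D<0$, move $\kappa$ along this line by decreasing $D$ further. Within sector (iii) the zero $u$ stays fixed and $\partial_R\Psi(\kappa,1)=D$ stays negative. So the path meets no point of $\partial\Omega$. It is the line $\kappa_1=X+\kappa_2Y$ with $X<1$ and $|Y|<1$, so it leaves the sector by entering $W$. Hence $\kappa\in\Omega$.

If $D>0$, convexity forces the critical radius to be smaller than 1. For $m\neq1$ the profile then has two arcs. ∎

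**Corollary 6.** The map $\mu$ is injective on $\{0<|v|\le1\}$. For $v\neq\pm1$, the only minimizer at $\mu(v)$ is the one-arc profile of $v$. Hence $G(\mu(v))=\operatorname{Re}\gamma(v)$.

*Proof.* The argument of $Z(ve^{it})$ has $t$-derivative $-\operatorname{Re}(1-u^2)^{-1}<0$. So the one-arc profile occupies the roots on one side of a line through 0. It is thus the unique maximizer of a linear functional of $m$ at radius $R=|v|^{-2}$.

The support function of $\mathcal Z_R$ in that direction has positive $R$-derivative. Hence $\mu(v)\notin\mathcal Z_{R'}$ for $R'<R$. So $\mu(v)$ determines $R$, and then $v$. It also follows that $\mu(v)\notin[-1,1]$, whereas $\mu(\pm1)=\pm1$, and that no two-arc profile gives $\mu(v)$. Lemma 2 and Proposition 5 finish the proof. ∎

We can now complete the proof of Theorem 1. Let $m\in K_U\setminus[-1,1]$ be close to 1. A one-arc minimizer would have $v$ close to 1, hence $g$ close to $\gamma(1)=0$. This is impossible, so the minimizer has two arcs. Eq. (11) gives $\operatorname{Re}m<1$ and

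$$\log U\le(1-\operatorname{Re}m)\max(X/R),\qquad|\operatorname{Im}m|\le(1-\operatorname{Re}m)\max|Y| .$$

Since $X<1$, we have $R\to0$ as $m\to1$. Then $X/R=\frac12\log(4/R)+o(1)$ and $|Y|\le R$. This proves Eq. (3).

### C. The rotation number

The number $\nu$ in Eq. (12) is defined modulo $\pi$. We call it the *rotation number* of the two-arc profile.

**Lemma 7.** For each $U>1$, only countably many two-arc profiles have both $g=-\log U$ and $\nu\in\pi\mathbb Q$.

The proof is in Appendix C.

## V. The spiky arc

In this section we prove Theorem 2.

### A. Number of tips

The function $v\gamma'(v)=-\frac2\pi\arccos v$ has negative real part in the disc. So $\operatorname{Re}\gamma$ decreases strictly from $+\infty$ along each ray. On the unit circle, $\operatorname{Im}\arccos e^{i\beta}=-\operatorname{arsinh}\sqrt{\sin\beta}$ for $0\le\beta\le\pi$. Therefore

$$\operatorname{Re}\gamma(e^{\pm i\alpha})=-\frac2\pi\int_0^\alpha\operatorname{arsinh}\sqrt{\sin\beta}\,d\beta .$$

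This decreases from 0 at $\alpha=0$ to $-\log4$ at $\alpha=\pi$. Both end values follow from Eq. (2) and $\int_0^1u^{-1}\arcsin u\,du=\frac\pi2\log2$.

The level set $\operatorname{Re}\gamma=-\log U$ is thus empty for $U\ge4$. For $1<U<4$ it is a graph over $\alpha_U<\arg v<2\pi-\alpha_U$. By Corollary 6 and Lemma 2, its image $\Gamma_U$ lies in $\partial K_U$.

Since $\gamma'\ne0$, $\operatorname{Im}\gamma$ is monotone along the level set. We compute its total change along the unit circle instead, and find $2\pi f(U)$ in absolute value. The tips have spacing $2\pi/L$ in $\operatorname{Im}\gamma$. This gives Eq. (4).

### B. Shape of the edge

Consider a Bethe state with eigenvalue $m=\mu(v)\in V$. As $N\to\infty$ and $V$ shrinks to $J$, any weak limit of such states is a minimizer at a point of $J$. By Corollary 6, we can therefore make $R^{-1/2}$ uniformly as close to $|v|$ as we wish.

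Put $\tilde v=R^{-1/2}v/|v|$ and $\kappa=\chi(\tilde v)$. The $2N$ roots sit at $u_j=\tilde ve^{i\pi(j+\epsilon)/N}$, for some $0\le\epsilon<1$. Let $S$ be the set of occupied indices, and let $S_0=\{0,\dots,N-1\}$.

By Lemma 4(b), $\operatorname{Re}h\le0$ on $S_0$ and $\operatorname{Re}h\ge0$ elsewhere. Since $h(\tilde v)=0$ and $h(-\tilde v)=i\pi$, the same lemma gives

$$\operatorname{dist}(\operatorname{Im}h,\pi\mathbb Z)\le C|\operatorname{Re}h|$$

on the whole circle. The set $i\pi\mathbb Z+\mathcal C$ is closed under addition, so

$$\Delta:=\sum_{S_0\setminus S}h(u_j)-\sum_{S\setminus S_0}h(u_j)\in i\pi\mathbb Z+\mathcal C .$$

The Euler–Maclaurin formula and Eq. (10) give

$$\sum_{S_0}h(u_j)=N\left[\gamma(\tilde v)+\log(2\tilde v)+\tfrac{i\pi}2-\kappa\mu(\tilde v)\right]+i\pi\left(\epsilon-\tfrac12\right)+O(1/N).$$

We insert $\sum_ST=\sum_{S_0}h-\Delta+N\kappa m$ and $w=u_0^{-2}$ into Eq. (5). The offset $\epsilon$ cancels, and we find

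$$N(P+\log U)\in\Delta+i\pi\mathbb Z+O(1/N),\qquad P=\gamma(\tilde v)+\kappa\,(m-\mu(\tilde v)).\tag{13}$$

It remains to replace $P$ by $\gamma(v)$. The number $\delta=\tilde v/v-1$ is real and small, and $\gamma'=\chi\mu'$. Hence

$$\gamma(v)-P=\int_{\tilde v}^v\big(\chi(u)-\chi(\tilde v)\big)\mu'(u)\,du=\tfrac12v^2\chi'(v)\mu'(v)\,\delta^2\,(1+O(\delta)).$$

For the multiplier $\chi(v)$, the $t$-derivative of $h(ve^{it})$ at $t=0$ equals $\frac\pi2v^2\chi'\mu'$. By Lemma 4(b) its real part is negative. So $\gamma(v)-P\in\mathcal C$ once $C$ is large enough. Adding $N$ times this to Eq. (13) proves (a).

For (b), occupy the roots $ve^{i\pi(j+1/2)/N}$ with $0\le j<N$. By the midpoint rule, Eq. (5) reads

$$\gamma(v)+\log U+O(N^{-2})\in\frac{i\pi}N\mathbb Z,$$

with an error that is holomorphic in $v$. Rouché's theorem gives a solution within $O(N^{-2})$ of each tip. Its eigenvalue is $\mu(v)+O(N^{-2})$. ∎

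## VI. The melted boundary

In this section we prove Theorem 3.

By Theorem 1, each vertical line just left of 1 meets $\partial K_U$ close to 1. Since $1\notin\overline{\Gamma_U}$, the set $\partial K_U\setminus\Gamma_U$ is uncountable.

Let $m_0\in\partial K_U\setminus(\overline{\Gamma_U}\cup\{\pm1\})$. By Lemma 2 and Proposition 5, all minimizers at $m_0$ have two arcs. By Lemma 7, after discarding countably many $m_0$ we may assume that all of them have $\nu\notin\pi\mathbb Q$.

### A. The tangent line

Fix a minimizer $(R,s)$ with multiplier $\kappa$. The ends of $A$ are distinct points on the line $X/R+\kappa_2Y=\kappa_1$. They therefore have different $Y$, so $Z(a)/Z(b)\notin\mathbb R$.

This has two consequences. First, $s$ is not the sign of a real-linear function of $Z$, so $m_0$ is interior to $\mathcal Z_R$. Second, any subgradient $\kappa'$ of $G_R$ at $m_0$ makes $\operatorname{Re}(T-\kappa'Z)$ vanish at $a$ and $b$, so $\kappa'=\kappa$. Thus $G_R$ is differentiable at $m_0$, and

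$$G(m_0+z)\le-\log U+\operatorname{Re}(\kappa z)+o(|z|).\tag{14}$$

The point $m_0$ is not real, since the real points of $\mathcal Z_R$ lie in $[-1,1]$. The function $G_R$ is convex and invariant under conjugation, and $\kappa_2\ne0$. Hence $\kappa_2\operatorname{Im}m_0<0$. In particular, the multipliers of two minimizers never point in opposite directions.

Suppose that two of them point in different directions. By Eq. (14), the set $\partial K_U-m_0$ then lies, near 0, in a sector of opening less than $\pi$. Choose the sector and the radius of validity with rational parameters. Two boundary points with the same parameters are at least that radius apart, because the sector cannot contain both $z$ and $-z$. So there are only countably many such $m_0$, and we discard them.

All minimizers at $m_0$ now define the same half-plane $\mathbb H=\{z:\operatorname{Re}(\kappa z)\le0\}$.

### B. No eigenvalues beyond the tangent line

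Let $m_N\in\Sigma_N$ with $N(m_N-m_0)\to z$. Along a subsequence, the corresponding Bethe states converge weakly to a minimizer $(R,s)$ with multiplier $\kappa$. In particular their radii satisfy $R_N\to R<1$.

Let $\kappa_N$ be a subgradient of $G_{R_N}$ at $m_0$. These are bounded, since $m_0$ is interior to $\mathcal Z_R$. From $G_{R_N}(m_0)\ge-\log U$ we get

$$\Psi(\kappa_N,R_N)\le\operatorname{Re}(\kappa_Nm_0)+\log U .$$

Every limit of $\kappa_N$ is therefore a subgradient of $G_R$ at $m_0$, and so $\kappa_N\to\kappa$.

The function $|\operatorname{Re}(T-\kappa_NZ)|$ is periodic in $\phi$, and its derivative has uniformly bounded variation. Its Riemann sums thus have error $O(N^{-2})$. Eq. (6) gives

$$\operatorname{Re}(\kappa_Nm_N)+\log U\le\Psi(\kappa_N,R_N)+O(N^{-2}).$$

Together, the two inequalities give $\operatorname{Re}[\kappa_N(m_N-m_0)]\le O(N^{-2})$. Hence $z\in\mathbb H$.

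### C. Filling the half-plane

Fix a minimizer, and put $w_k=Re^{(2\pi ik+\tau)/N}$, with $\tau\in\mathbb C$ bounded. Let $B$ be the index set $\{k:2\pi k/N\in A\}$, changed at boundedly many places. Occupy $-Z(w_k)$ for $k\in B$ and $Z(w_k)$ otherwise.

The functions $Z$ and $\log(1+Z)$ are analytic in $|w|<1$. Their sums over all $k$ are therefore $N$ and $N\log2$, up to exponentially small errors. Up to such errors, Eq. (5) and the eigenvalue read

$$2\sum_BT(w_k)=N\log U+i\pi n,\qquad Nm=N-2\sum_BZ(w_k),\tag{15}$$

with $n\in\mathbb Z$.

For $F=T$ or $F=h$, the sum $\sum_BF(w_k)$ differs from its value at $\tau=0$ by

$$\tau\,\frac{F(b)-F(a)}{2\pi i}+O(1/N).$$

We have $T(b)\ne T(a)$, and $2\langle1_A\operatorname{Re}T\rangle=\log U$. So by Rouché's theorem, Eq. (15) has a bounded solution $\tau$ whenever $\pi n-2N\langle1_A\operatorname{Im}T\rangle$ is bounded.

On the other hand, $h(b)=h(a)$, so the sum of $h$ does not depend on $\tau$ to this order. Writing $\kappa Z=T-h$ and using Eq. (11), we obtain

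$$N\kappa(m-m_0)=2\Big[\sum_Bh(w_k)\big|_{\tau=0}-N\langle1_Ah\rangle\Big]-i\Big[\pi n-2N\langle1_A\operatorname{Im}T\rangle\Big]+O(1/N).\tag{16}$$

For the unchanged index set, the first bracket is bounded. Its real part is $O(1/N)$, because $\operatorname{Re}h$ vanishes at both ends of $A$. So the right side of Eq. (16) is $i\theta_N+O(1/N)$, with $\theta_N$ real and bounded.

Three independent changes shift the right side as follows, each up to $O(1/N)$.

1. Changing $n$ by a fixed integer adds any given element of $i\pi\mathbb Z$.
2. Moving one end of $B$ by a fixed number of indices adds any given element of $2i\nu\mathbb Z$.
3. Adding $d$ indices next to a point $w_*$ outside $\overline A$ adds $2d\,h(w_*)$.

The number $2d\operatorname{Re}h(w_*)$ can take any negative value. The group $\pi\mathbb Z+2\nu\mathbb Z$ is dense in $\mathbb R$. Since $\theta_N$ is bounded, finitely many combinations suffice to approach a given $z\in\mathbb H$ to a given accuracy, for all large $N$. By Lemma 1, all these states give eigenvalues. This proves Theorem 3. ∎

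## VII. Conclusion and Discussion

We determined the spectral boundary of the half-filled ring for every $U>1$, down to the scale of single spikes, apart from countably many boundary points. With one arc of occupied roots, the tips are generated by the single period $\pi$ in Eq. (13). With two arcs, a root can also be moved from one oval to the other without leaving the edge. This adds the second period $2\nu$ in Eq. (16), and the tips become dense.

The result also limits what the cycle structure alone can explain. Subtract the Perron eigenvalue from $H_U$, and conjugate by the diagonal matrix of its positive left eigenvector. This gives a Markov generator on the many-body graph of the TASEP, with a translated spectrum. All its cycle lengths are divisible by $L$, yet for $U\ge4$ its edge is straight at all but countably many points. Its rates are unequal, so there is no conflict with the unit-rate random graphs of [1].

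We have not determined the local spectrum at the exceptional points. Eq. (16) suggests that finer spikes reappear where $\nu/\pi$ is rational, but we have no proof of this. Our proofs also rely on the symmetry $Z\to-Z$ of half filling. Other densities, open boundaries and partial asymmetry remain open.

## Appendix A: Bethe equations

Here we prove Lemma 1. In the variables $z_j=U(1+Z_j)/2$ and $y=(-U^2w/4)^N$, a Bethe state satisfies

$$z_j^N(z_j-U)^N=y=(-1)^{N-1}\prod_k(1-U/z_k).\tag{A1}$$

We use the known determinant form of the wave function (see [2]),

$$\psi(x_1,\dots,x_N)=\det\left[z_j^{x_k}(1-U/z_j)^k\right]_{j,k}.$$

Eq. (A1) gives $\psi(x_2,\dots,x_N,x_1+L)=\psi(x)$, so $\psi$ is a function on the ring.

The transpose of $H_U$ acts as $\sum_k[\psi(x+e_k)-U\psi(x)]$, summed over unblocked particles. For a blocked particle the bracket is a determinant with two equal columns. So we may sum over all $k$, which gives $E=\sum_j(z_j-U)$.

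At $x_k=k$ we have $\psi=\det[(z_j-U)^k]$. This is nonzero if the $z_j$ are distinct and different from $U$, as they are for $|w|\ne1$. This proves the second claim.

For the first claim, let $U$ be complex. At $U=0$, the $N$-subsets of the roots of $z^L=(-1)^{N-1}$ solve Eq. (A1), and their determinants form a basis. By the implicit function theorem, the same holds for small $U$. Multiplying Eq. (A1) over $j$ gives $(\prod_jz_j)^L=1$ for these solutions.

Consider the algebraic set of triples $(U,y,Q)$ with $Q=\prod_j(z-z_j)$, defined by

$$Q\ \text{ divides }\ z^N(z-U)^N-y,\qquad Q(0)^L=1,\qquad yQ(0)=(-1)^{N-1}Q(U).$$

Some root has $|z_j|\le1$, so $|y|^{1/N}\le1+|U|$, and all roots are bounded when $U$ is. The image of this set in the $(U,E)$ plane is thus closed and constructible, hence algebraic.

This image contains the curve $\det(E-H_U)=0$ for small $U$. Every irreducible component of that curve projects onto the $U$ plane, so the image contains the whole curve. Finally, $y=0$ would force $z_j=U$ for all $j$, and hence $|U|=1$. So $w\ne0$ for $U>1$. ∎

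## Appendix B: Two inequalities on Cassini curves

### 1. Proof of Lemma 3

Write $2T=\xi+i\eta$, $c=\cosh\xi$ and $q=\cos\eta$. From $w=1/\cosh^2T$ we get

$$c+q=\frac2R,\qquad Z=\frac R2(\sinh\xi+i\sin\eta),\qquad X=\frac\xi{\sinh\xi},\qquad Y=\frac{\sin\eta}{\sinh\xi}.$$

On the half where $\sin\eta>0$ we use $\xi$ as the parameter. There $dX/d\xi<0$ and $d\eta/d\xi=\sinh\xi/\sin\eta$. Differentiation gives

$$\frac{dY}{dX}=\frac2R\,\frac{1-qc}{\sin\eta\,(\xi c-\sinh\xi)},\qquad\frac d{d\xi}\frac{dY}{dX}=\frac2R\,\frac{\sinh^2\xi}{\sin^3\eta\,(\xi c-\sinh\xi)^2}\,M,$$

where

$$M=X\,(c^2-qc+q^2-1)-(c-2q+q^3).$$

For $R\le1$ we have $c\ge2-q$, so the coefficient of $X$ is at least $3(1-q)^2>0$. Comparing Taylor series gives the classical Cusa–Huygens bound $X>3/(2+c)$. Hence

$$(2+c)M>3(c^2-qc+q^2-1)-(2+c)(c-2q+q^3).$$

At $c=2-q$ the right side equals $(1-q)^4$. Its $c$-derivative is $4c-q-q^3-2\ge0$. So $M>0$, and $Y$ is a strictly concave function of $X$ on this half.

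The other half is its mirror image. Where the halves meet, $dX=0$ and $dY\ne0$. This proves the claim for $R<1$. For $R=1$ the halves meet only once. At their free ends $\xi\to0$, so $X\to1$ and $Y\to\pm1$. ∎

### 2. Proof of Lemma 4

(a) On the upper half circle, $Z(e^{i\beta})=\sqrt{2\sin\beta}\,e^{i(\pi/4-\beta/2)}$. Since $d(T-Z)=iZ\,d\beta$,

$$\chi(e^{i\alpha})-1=\frac i{\sqrt{\sin\alpha}}\int_0^\alpha\sqrt{\sin\beta}\;e^{i(\alpha-\beta)/2}\,d\beta .$$

The integral has argument in $(0,\pi/2)$. We claim that this argument is below $\pi/4$. With $\beta_0=\alpha-\pi/2$, the claim says

$$\int_0^\alpha\sqrt{\sin\beta}\,\sin\frac{\beta-\beta_0}2\,d\beta>0 .$$

This is clear for $\beta_0\le0$. Otherwise we pair $\beta_0-t$ with $\beta_0+t$, for $0<t<\beta_0$. The second point has the larger weight, because $\beta_0<\pi/2$. The unpaired range $2\beta_0<\beta<\alpha$ contributes positively. Thus $|\kappa_1-1|<\kappa_2$.

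By Lemma 3, the function $X(Y)+\kappa_2Y-\kappa_1$ is convex, negative at $Y=-1$ and positive at $Y=1$. So it has exactly one zero, which is $u=v$. Since $Y=\tan(\pi/4-\beta/2)$ decreases in $\beta$, the sign is as claimed on the upper half circle. The lower half follows by oddness.

(b) We extend (a) into the disc by the maximum principle. Put $b(x)=\sqrt x\arcsin\sqrt x$ and

$$\Theta(v,x)=\frac\pi4-v\,\frac{b(x)-b(v^2)}{x-v^2}+\frac{v\chi(v)}{\sqrt{1-x}+\sqrt{1-v^2}} .$$

This function is holomorphic for $|v|,|x|<1$. Using $b(v^2)+\chi(v)\sqrt{1-v^2}=\pi v/2$, one checks that

$$\arcsin u+\chi(v)\frac{\sqrt{1-u^2}}u=\frac\pi4\left(\frac uv+\frac vu\right)-\left(\frac uv-\frac vu\right)\Theta(v,u^2).$$

The imaginary part of the left side is $\operatorname{Re}h(u)$. Hence

$$\operatorname{Re}h(ve^{it})=-2\sin t\;\operatorname{Re}\Theta(v,v^2e^{2it}).$$

First fix $v\ne\pm1$ on the unit circle. Then $\Theta(v,\cdot)$ is continuous on the closed disc. By (a) its real part is nonnegative for $|x|=1$, and hence for $|x|<1$.

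Now fix $|x|<1$. Then $\Theta(\cdot,x)$ is continuous on the closed disc except at $v=-1$, where it is $O(|1+v|^{-1/2})$. It therefore lies in the Hardy space $H^1$, and is the Poisson integral of its boundary values. So $\operatorname{Re}\Theta\ge0$. Since $\Theta(0,x)=\pi/4$, the inequality is strict. ∎

## Appendix C: Incommensurability

Here we prove Lemma 7. Let $\mathcal D$ be the set of multipliers of two-arc profiles. By $(\ast)$, each $\kappa\in\mathcal D$ determines its profile. Differentiating Eq. (11) gives

$$(R\partial_R)^2\Psi=\frac1\pi\sum_{a,b}\frac{|\partial_\phi h|^2}{|\partial_\phi\operatorname{Re}h|}>0 .$$

So $\mathcal D$ is open, and $R$, $a$, $b$, $g$ and the length $|A|$ are real-analytic in $\kappa$.

We fix the branch of $T$ as follows. The function $X/R+\kappa_2Y$ has a unique maximum on the circle, and this point lies in $A$. It has $Y\ne0$, because $\kappa_2\neq0$. We take $\arg w\in(0,2\pi)$ there. Then $\nu$ is a real-analytic function on $\mathcal D$, and $\operatorname{Im}T$ is uniformly bounded on $A$.

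*Level curves of $\nu$.* We have $dh/d\log w=-(1-\kappa w)/(2Z)$, which is nonzero at the simple zeros $a$ and $b$. Differentiate Eq. (12) in a direction with $d\nu=0$. At each end of $A$ this gives $d\log w=-2(1-w)\,d\kappa/(1-\kappa w)$. Subtracting, we find

$$i\,d|A|=-\frac{2(\kappa-1)(w_b-w_a)}{(1-\kappa w_a)(1-\kappa w_b)}\,d\kappa .$$

The coefficient of $d\kappa$ is nonzero, and $d|A|$ is real. So the kernel of $d\nu$ is one-dimensional, and $d|A|\ne0$ on it. Each component of a level set of $\nu$ is therefore an open analytic arc, parametrized by $|A|$. A level set has countably many components.

It suffices to show that $g$ is not identically $-\log U$ on any component. By analyticity, it then takes this value only countably often.

*The end of a level curve.* Suppose that $g\equiv-\log U$ on a component. Follow the component as $|A|$ decreases to its infimum. Then $\kappa$ has no accumulation point in $\mathcal D$. Pass to a sequence along which $R\to R_0\in[0,1]$.

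If $R_0=0$, then $\kappa=(T(a)-i\nu)/Z(a)=O(\log(1/R))$. Also $|T(b)-T(a)|\sim|A|/2$, while $|Z(b)-Z(a)|=O(R|A|)$. This contradicts $T(b)-T(a)=\kappa\,(Z(b)-Z(a))$.

So $R_0>0$. Then $|A|$ stays away from 0, by Eq. (11) and $U>1$. It stays away from $2\pi$ because it decreases. Along a subsequence, $w_a$ and $w_b$ thus have distinct limits, and at least one of them differs from 1. By Eq. (12), $\kappa$ is bounded, and we may assume that $\kappa\to\kappa_0$. The pair $(\kappa_0,R_0)$ is critical and has a sign change.

If $R_0<1$, then $\kappa_0\in\mathcal D$, which is a contradiction.

If $R_0=1$, Proposition 5 gives $\kappa_0=\chi(v)$ with $|v|=1$ and $v\neq\pm1$. By Lemma 4(a), $\kappa_0\ne1$, and $\operatorname{Re}h$ has only one zero with $w\ne1$. So $Z\to0$ at one end of $A$. There

$$i\nu=i\pi n+\big(1-\kappa+O(Z^2)\big)Z,\qquad n\in\mathbb Z .$$

The last term tends to 0 but is nonzero. This is impossible for constant $\nu$. ∎
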